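# A Short Convergence Proof for Relaxation Subgradient Algorithms with Machine Learning Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Krutikov, Gutova, Tovbis, Kazakovtsev and Semenkin studied a relaxation subgradient method whose descent direction is found by a learning algorithm with space dilation. Their main theorem bounds the number of iterations this algorithm needs to solve a system of inequalities on a separable set. Its justification involves six lemmas, three auxiliary theorems and a separate geometric analysis of each of three kinds of iteration. We obtain the same bound from one chain of inequalities, valid for every kind of iteration, and the inequality of arithmetic and geometric means. The argument also covers dynamically chosen dilation parameters, which the original theorem excludes. We then deduce the convergence of the minimization method and verify its agreement with the conjugate gradient method on quadratic functions.

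**Keywords:** relaxation subgradient methods; space dilation; systems of inequalities; learning algorithm; finite convergence

**MSC:** 49M20; 65K10; 90C25

## 1. Introduction

Consider the minimization of a convex, possibly nonsmooth, function $f$ on $\mathbb R^n$. Relaxation subgradient methods, which go back to Wolfe [1] and Lemaréchal [2], descend along $-s$, where $s$ is sought as a solution of the system

$$(s,g)>0\qquad\forall g\in G. \tag{1}$$

Here $(s,g)$ is the dot product, and $G$ consists of subgradients taken near the current point.

Krutikov and Petrova [3] solved (1) by a learning algorithm that combines the projections of Kaczmarz [4] with the space dilations of Shor [5]. The algorithm of [6,7] goes further: it may use two successive subgradients in the correction, and it may dilate the space along their difference. Rank-two corrections of the metric are studied in [8]. Other rescaling procedures for (1) are considered in [9,10].

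The main result of [7] is its Theorem 4, an explicit bound on the number of learning iterations. The restart rule of the minimization method and its convergence theorem ([7], Theorem 5) rest on this result. The only justification known to us is the one laid out in [7], which refers to [6] for the details. Our comparison is with the account in [7], which has three stages:

1. After a change of coordinates, plane geometry gives an admissible dilation parameter for each of three kinds of iteration (Lemmas 1–6).
2. These results show that the residual, measured in the current metric, does not increase (Theorem 3).
3. An estimate for the dilation vectors (Theorem 1) is transferred to the subgradients (Theorem 2) and compared with the residual.

The purpose of this paper is to give a simpler proof. Two observations make this possible. First, the three admissible parameters are values of one formula, which is justified by expanding one square. This removes the geometry and the separate lemmas. Second, the same expansion bounds the denominator of the correction, and hence the weight of every rank-one update of the metric. This removes the transfer estimate, together with the requirement that the dilation parameter be fixed.

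The remaining ingredients are known. The residual is that of [6,7], and the comparison of trace and determinant is a standard device in space dilation methods [3,5]. Related potential arguments are used for the second-order perceptron [11] and for affine projection filters [12]. No result of [3,6,7] is assumed below.

Section 2 states the assumption on $G$. Section 3 describes the learning algorithm and proves the main theorem. Section 4 applies it to minimization, Section 5 treats quadratic functions, and Section 6 summarizes the results.

## 2. Separable Sets and Their Characteristics

**Assumption 1.** *The set $G\subset\mathbb R^n$ is nonempty, and there are a vector $u$ and numbers $M>1$, $R<\infty$ such that*

$$1\le(u,g)\le M,\qquad \|g\|\le R\qquad\forall g\in G. \tag{2}$$

We use the notation

$$\rho=1/\|u\|,\qquad V=\rho/R,\qquad m=M-1,\qquad \alpha=M/m.$$

In particular, $\alpha^2-1=(1+2m)/m^2$.

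In [7], the set $G$ is convex and compact, and $0\notin G$. Let $\eta$ be its shortest vector, and put

$$r(G)=\frac{\|\eta\|^2}{\max_{g\in G}(\eta,g)},\qquad V(G)=\frac{\|\eta\|}{\max_{g\in G}\|g\|}.$$

Since $(\eta,g-\eta)\ge0$ on $G$, the vector $s^*=\eta/\|\eta\|^2$ satisfies

$$1\le(s^*,g)\le 1/r(G),\qquad \|s^*\|\,\|g\|\le 1/V(G)\qquad\forall g\in G. \tag{3}$$

Thus Assumption 1 holds with $u=s^*$, $M=1/r(G)$ and $R=\max_{g\in G}\|g\|$, and then $\rho$, $V$, $\alpha$ have the same values as in [7]. If $r(G)=1$, the parameter $\alpha$ of [7] is infinite, and any $M>1$ may be taken instead.

## 3. Learning Algorithm with Space Dilation and Its Finite Convergence

We write the algorithm of [7] so that all its iterations have the same form.

---

**Algorithm 1.** Solution of system (1).

1. Set $k=0$, $s_0=0$, $H_0=I$.
2. Choose $g_k\in G$ with $(s_k,g_k)\le0$. If there is none, stop: $s_k$ solves (1).
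3. If $k\ge1$ and $(g_k,H_kg_{k-1})\le0$, call the iteration a *two-vector* iteration and put
$$c_k=-\frac{(g_k,H_kg_{k-1})}{(g_{k-1},H_kg_{k-1})}\ge0,\qquad p_k=g_k+c_kg_{k-1}.$$
Otherwise, put $c_k=0$, $p_k=g_k$. In both cases, compute
$$t_k=1-(s_k,g_k),\qquad d_k=(p_k,H_kp_k),\qquad s_{k+1}=s_k+\frac{t_k}{d_k}H_kp_k. \tag{4}$$
4. Take $z_k=g_k$, $\theta_k=1$. In a two-vector iteration, the choice $z_k=g_k-g_{k-1}$, $\theta_k=\min\{1,c_k\}$ is also allowed, provided that (5) can be met. Choose $\alpha_k>0$ with
$$\alpha^2\le\alpha_k^2\le1+\frac{1+2\theta_km}{m^2}\cdot\frac{(z_k,H_kz_k)}{d_k}, \tag{5}$$
and compute
$$H_{k+1}=H_k-\Big(1-\frac1{\alpha_k^2}\Big)\frac{H_kz_kz_k^TH_k}{(z_k,H_kz_k)}. \tag{6}$$
5. Replace $k$ by $k+1$ and return to step 2.

---

We record what follows directly from these formulas. In a two-vector iteration, $(p_k,H_kg_{k-1})=0$ and $(g_k,H_kg_{k-1})\le0$. Therefore, in every iteration,

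$$d_k=(g_k,H_kp_k)\le(g_k,H_kg_k)\le(z_k,H_kz_k). \tag{7}$$

In particular, (5) can always be met with $z_k=g_k$. By (4) and (7), the correction fits the new vector. In a two-vector iteration, it also preserves the fit obtained in the preceding iteration:

$$(s_{k+1},g_k)=1,\qquad\text{and, in a two-vector iteration,}\quad(s_{k+1},g_{k-1})=1. \tag{8}$$

For $A_k=H_k^{-1}$, the formulas for the inverse and the determinant of a rank-one update give

$$A_{k+1}=A_k+\lambda_kz_kz_k^T,\qquad\lambda_k=\frac{\alpha_k^2-1}{(z_k,H_kz_k)},\qquad\det A_{k+1}=\alpha_k^2\det A_k. \tag{9}$$

Thus, as long as $p_k\ne0$, the iterations are well defined and the matrices remain symmetric and positive definite.

To compare with [7], note that the angle $\varphi\in[0,\pi/2]$ used there in two-vector iterations satisfies

$$\sin^2\varphi=\frac{d_k}{(g_k,H_kg_k)},\qquad\cos\varphi=c_k\frac{(g_{k-1},H_kg_{k-1})^{1/2}}{(g_k,H_kg_k)^{1/2}}.$$

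Substitution shows that the upper bound in (5) is exactly the limit prescribed in [7]:

| Iteration | $z_k$ | Upper bound in (5) | Formula in [7] |
|---|---|---|---|
| one-vector | $g_k$ | $\alpha^2$ | (44) |
| two-vector | $g_k$ | $\alpha_{gk}^2$ | (45) |
| two-vector | $g_k-g_{k-1}$ | $\alpha_{yk}^2=\min\{\alpha_{Ek}^2,\alpha_{Jk}^2\}$ | (47)–(49) |

Every run of the algorithm of [7] is therefore a run of Algorithm 1. Theorem 4 of [7] is contained in the case $\alpha_k=\alpha$ of the following theorem.

**Theorem 1.** *Let $G$ satisfy Assumption 1, and let $K_0$ be the least positive integer $k$ for which*

$$\frac{4k(\alpha^2-1)}{nV^2(\alpha^{2k/n}-1)}<1. \tag{10}$$

*Then, for any permitted choices of $g_k$, $z_k$ and $\alpha_k$, Algorithm 1 finds a solution $s_k$ of (1) with $k<K_0$. For every vector $g_k$ chosen at step 2,*

$$p_k\ne0,\qquad(g_k,H_kg_k)\ge\rho^2\ge V^2\|g_k\|^2. \tag{11}$$

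**Proof.** By (2), $(u,p_k)\ge1$. Hence $p_k\ne0$, and every iteration is well defined. Put

$$E_k=(u-s_k,A_k(u-s_k)),\qquad\text{so that}\quad E_0=\rho^{-2}.$$

Fix an iteration $k$, and let $e=u-s_{k+1}$ and $a=(e,g_k)$. Let $b=(e,g_{k-1})$ in a two-vector iteration, and $b=0$ otherwise. By (2) and (8), $a,b\in[0,m]$. The number $\xi=|(e,z_k)|$ equals $a$ or $|a-b|$, according to the choice of $z_k$. In either case,

$$0\le\xi\le m,\qquad\theta_k\xi\le a+c_kb=(e,p_k).$$

We substitute $u-s_k=e+(t_k/d_k)H_kp_k$ into $E_k$. Using these inequalities, together with $t_k\ge1$, (5) and (9), we obtain

$$
\begin{aligned}
E_k&=(e,A_ke)+\frac{t_k^2+2t_k(e,p_k)}{d_k}\\
&\ge(e,A_ke)+\frac{1+2\theta_k\xi}{d_k}\\
&\ge(e,A_ke)+\frac{1+2\theta_km}{d_k}\cdot\frac{\xi^2}{m^2}\\
&\ge(e,A_ke)+\lambda_k\xi^2=E_{k+1}.
\end{aligned}\tag{12}
$$

Thus $E_k$ does not increase, and the second line of (12) gives $1/d_k\le E_k\le\rho^{-2}$. By (7), this proves (11). By (5), it also gives

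$$\lambda_k\le\frac{\alpha^2-1}{d_k}\le\frac{\alpha^2-1}{\rho^2}. \tag{13}$$

Suppose that $k$ iterations have been completed. Apply the inequality of arithmetic and geometric means to the eigenvalues of $A_k$. By (9), (13) and $\|z_j\|\le2R$,

$$n\alpha^{2k/n}\le n(\det A_k)^{1/n}\le\operatorname{tr}A_k=n+\sum_{j<k}\lambda_j\|z_j\|^2\le n+\frac{4k(\alpha^2-1)}{V^2}.$$

The integer $K_0$ exists because $\alpha>1$, and for $k=K_0$ this estimate contradicts (10). The algorithm therefore stops with $k<K_0$. □

**Note 1.** For a fixed parameter $\alpha_k=\alpha$, the theorem also holds with any $\alpha\in(1,M/m]$. The equality $\alpha=M/m$ was needed only for the first inequality in (13), which in this case follows from (7) and (9).

## 4. Convergence of the Minimization Algorithm

Let $f$ be strictly convex on $\mathbb R^n$, and let the set $D=\{x: f(x)\le f(x_0)\}$ be bounded. Then $D$ is compact, and $f$ has a unique minimum point $x_*$. The method $RA(\alpha)$ of [7] feeds Algorithm 1 with the subgradients produced by exact one-dimensional descent.

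---

**Algorithm 2.** Minimization with restarts.

1. Choose $M>1$, $\sigma>0$ and $g_0\in\partial f(x_0)$. Set $k=q=0$, $w_0=x_0$, $s_0=0$, $H_0=I$.
2. If $g_k=0$, stop.
3. If $(g_k,H_kg_k)<\sigma\|g_k\|^2$, or if step 3 of Algorithm 1 would give $p_k=0$, *restart*: increase $q$ by one, set $w_q=x_k$, $s_k=0$, $H_k=I$, and treat the current iteration as the initial iteration of Algorithm 1.
4. Compute $s_{k+1}$ and $H_{k+1}$ by steps 3 and 4 of Algorithm 1.
5. Put $x_{k+1}=x_k-\gamma_ks_{k+1}$, where $\gamma_k$ minimizes $f(x_k-\gamma s_{k+1})$. Choose $g_{k+1}\in\partial f(x_{k+1})$ with $(s_{k+1},g_{k+1})\le0$.
6. Replace $k$ by $k+1$ and return to step 2.

---

The subgradient at step 5 exists by the optimality condition on the line. The test $p_k=0$ is absent from [7], where this event would cause a division by zero. Adding it changes no well-defined run.

**Theorem 2.** *Suppose that $r(\partial f(x))\ge r_0>0$ and $V(\partial f(x))\ge V_0>0$ for all $x\ne x_*$. Let $M>1/r_0$ and $0<\sigma<V_0^2$. Then, for any permitted choices in Algorithm 2, every limit point of the sequence $\{w_q\}$ equals $x_*$.*

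Theorem 5 of [7] is the case $1/M=3r_0/4$, $\sigma=(3V_0/4)^2$, $\alpha_k=\alpha$. We follow the localization plan described there. The first paragraph of the proof is the standard argument for exact descent, for which [7] cites [13].

**Proof.** Suppose that $w_q=x_{k_q}\to\bar x\ne x_*$ along a subsequence, to which $q$ is restricted from now on. Let $x'$ be any limit point of the sequence $x_{k_q+1}\in D$. Since the values $f(x_k)$ do not increase, $f(x')=f(\bar x)$. Exact descent gives, in the limit, $f((\bar x+x')/2)\ge f(x')$. Strict convexity forces $x'=\bar x$. Repeating this argument, we obtain $x_{k_q+j}\to\bar x$ for each fixed $j$.

Let $s^*$ be the vector in (3) for the set $\partial f(\bar x)$. Take $\tau>1$ with $\tau/r_0<M$ and $\tau/V_0<\sigma^{-1/2}$, and put $u=\tau s^*$. By (3), the open set

$$G=\{g:\ 1<(u,g)<M,\ \ \|u\|\,\|g\|<\sigma^{-1/2}\}$$

contains $\partial f(\bar x)$. It satisfies Assumption 1 with $V^2=\sigma$. Let $K_0$ be the corresponding integer from Theorem 1.

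For a finite convex function, an open set containing $\partial f(\bar x)$ contains $\partial f(x)$ for all $x$ near $\bar x$ ([14], Corollary 24.5.1). Hence, for large $q$, the vectors $g_{k_q},\dots,g_{k_q+K_0-1}$ all belong to $G$. From the restart at $k_q$ onward, Algorithm 2 applies Algorithm 1 to these vectors. At each of them in turn, (11) excludes a new restart. Algorithm 1 thus completes $K_0$ iterations on $G$, contrary to Theorem 1. □

**Note 2.** In an infinite run, the whole sequence $x_k$ tends to $x_*$. By compactness of $D$, it suffices to show that $f(x_k)\to f(x_*)$. If there are infinitely many restarts, this follows from Theorem 2 and monotonicity. Otherwise, choose $L$ with $\|z_k\|\le L$ for all $k$, which is possible because subgradients are bounded on $D$. After the last restart, (6), (7) and the Cauchy–Schwarz inequality give

$$\operatorname{tr}H_k-\operatorname{tr}H_{k+1}=(1-\alpha_k^{-2})\frac{\|H_kz_k\|^2}{(z_k,H_kz_k)}\ge(1-\alpha^{-2})\frac{(z_k,H_kz_k)}{L^2}\ge(1-\alpha^{-2})\frac{\sigma\|g_k\|^2}{L^2}.$$

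The traces are positive, so $g_k\to0$. Therefore $0\le f(x_k)-f(x_*)\le(g_k,x_k-x_*)\to0$.

## 5. Agreement with the Conjugate Gradient Method

For completeness, we also prove Theorem 6 of [7]. The key identity $H_kg_k=g_k$ is taken from [7], and representation (14) of conjugate directions is classical [15]. The proof below uses no inverse matrices and assumes no property of the conjugate gradient method.

**Theorem 3.** *Let $f$ be quadratic with a positive definite Hessian $Q$. Run Algorithm 2 without restarts, allowing any $\alpha_k\ge1$ and, for $k\ge1$, either choice of $z_k$. Then, as long as $g_k\ne0$,*

$$s_{k+1}=\sum_{j=0}^k\frac{g_j}{\|g_j\|^2}, \tag{14}$$

*and the points $x_k$ are those of the conjugate gradient method started at $x_0$.*

**Proof.** We prove (14) by induction, together with the pairwise orthogonality of the gradients. Suppose that $g_0,\dots,g_k$ are nonzero and pairwise orthogonal, and that $s_1,\dots,s_k$ are given by (14). For $k=0$, this requires only $g_0\ne0$.

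Since $(z_j,g_k)=0$ for $j<k$, formula (6) gives $H_jg_k=g_k$ successively for $j=0,\dots,k$. Hence $c_k=0$, $t_k=1$ and $d_k=\|g_k\|^2$, and (4) gives (14). In particular, $(s_{k+1},g_j)=1$ for all $j\le k$.

For $1\le j\le k$, the nonzero vector $g_j-g_{j-1}=-\gamma_{j-1}Qs_j$ is therefore orthogonal to $s_{k+1}$. Consequently,

$$(g_{k+1},s_j)=(g_k,s_j)-\gamma_k(s_{k+1},Qs_j)=0.$$

Exact descent gives $(g_{k+1},s_{k+1})=0$. The vectors $s_1,\dots,s_{k+1}$ span the same space as $g_0,\dots,g_k$, so $g_{k+1}$ is orthogonal to all preceding gradients. This completes the induction.

By (14), the directions $\bar s_k=\|g_k\|^2s_{k+1}$ satisfy

$$\bar s_0=g_0,\qquad\bar s_k=g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,\bar s_{k-1}.$$

With exact descent, this recurrence defines the conjugate gradient method. □

## 6. Conclusions

The three limits on the dilation parameter in [7] reduce to the single condition (5). Under this condition, the chain (12) shows both that the residual does not increase and that the rank-one updates have bounded weights. The trace of $A_k$ then grows at most linearly while its determinant grows at least geometrically, which gives the original iteration bound with the original constant.

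The proof requires neither convexity of $G$ nor a fixed dilation parameter. The iteration bound, and the convergence of the minimization method with exact descent, therefore hold for every dynamic choice of $\alpha_k$ within the limits prescribed in [7]. As in [7], the convergence theorem does not cover the implementation with a rough one-dimensional search.
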